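# The Price of Bandwidth Choice for Differentiation by Polynomial Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$th derivative, $r\ge1$, of a nonperiodic function is estimated from $n$ equally spaced observations with normal errors of known variance. The degree of a least squares polynomial is chosen from the data, up to a limit $N\to\infty$ with $N\le n^{1/(4r)}$. We show that the smallest attainable worst case ratio of integrated mean square error to that of the best degree is asymptotic to $c_r\log N$, where $c_1=32/\pi^2$. For a Legendre series tapered by a smooth, even, compactly supported probability kernel, the ratio has exact order $(\log N)^{1/(r+1)}$. Every rule for choosing the degree has an unbounded ratio at some fixed entire function. For least squares at Chebyshev points and $r=1$, the optimal ratio is bounded but asymptotically exceeds 7.

## 1. Introduction

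Rice [13] proposed choosing the smoothing parameter of any linear estimate of a derivative by minimizing an estimate of its risk. He proved consistency for a tapered Fourier series estimate of a smooth periodic function on an equally spaced design. He conjectured that similar results hold more generally, and singled out boundaries and unequal spacing for further study. We ask how well *any* rule can do when periodicity is dropped and the trigonometric functions are replaced by polynomials.

Suppose that
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n,$$
where $x_i\in[-1,1]$ and the $e_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma$ fixed and known. Fix $r\ge1$, and let $H^r$ be the Sobolev space on $[-1,1]$. Write $\|\cdot\|$ for the $L_2[-1,1]$ norm and $|g|_r=\|g^{(r)}\|$. For a family of estimates $\hat f_\lambda$, put
$$MISE_n(\lambda)=E|\hat f_\lambda-f|_r^2,\qquad R_n(f)=\min_\lambda MISE_n(\lambda).$$
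We call
$$\mathcal P_n=\inf_{\hat\lambda}\ \sup_{f\in H^r}\ \frac{E|\hat f_{\hat\lambda}-f|_r^2}{R_n(f)}\tag{1.1}$$
the *price* of choosing $\lambda$ from the data.

For estimating the regression function itself, the analogous price is bounded and asymptotically optimal rules exist (Shibata [15]; Kneip [9]). The same is true in the sequence model for periodic differentiation [4, 3]. For the truncated series, Cavalier and Golubev [3, Theorem 4] bound the risk of the unbiased risk rule by $(1+\gamma)R_n(f)+C_\gamma/n$. The ratio therefore tends to 1 at every $f$ that is not a trigonometric polynomial. Golubev [7] treats more general spectral smoothers. The lower bounds of Hall and Marron [8] and Wu and Lin [17], for densities, limit only the speed at which a bandwidth approaches the optimum.

The closest earlier work on polynomial series is that of Lu, Naumova and Pereverzev [11]. They studied differentiated Legendre sums, observed that white noise costs no more accuracy than deterministic noise of the same intensity, and proposed an adaptive choice of degree. Comte and Marie [5] give adaptive upper bounds for differentiated least squares fits. We know of no earlier lower bound for (1.1) in this setting, nor of sharp upper bounds.

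We show that the price is unbounded and determine its growth. Logarithmic prices are familiar for estimation at a point (Lepskii [10]; Brown and Low [2]) and in severely ill-posed problems (Tsybakov [16]). Here one occurs for the integrated error of a first derivative.

Section 2 gives a general lower bound and a selection rule. Section 3 introduces the estimates and their approximation properties. Section 4 contains the four theorems, and Section 5 discusses their scope.

## 2. Risk Comparison

We use the following notation.

- Let $\|z\|_n^2=(2/n)\sum z_i^2$, with inner product $\langle\cdot,\cdot\rangle_n$, and let $\epsilon^2=2\sigma^2/n$. Norms and maps defined on $\mathbb R^n$ act on functions through their values at the $x_i$.
- Let $\Pi_u$ be the polynomials of degree at most $u$, and let $\delta_u(g)=\min_{p\in\Pi_u}|g-p|_r$.
- Let the integer $N=N_n\to\infty$ be the upper limit for the smoothing parameter, and let $L=\log N$.
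- Let $c,C$ be positive constants independent of $n$, $f$ and the smoothing parameters. Throughout, $n$ is sufficiently large.

The first lemma is a two point argument of the kind used in [10, 2].

**Lemma 1.** *Let $v=v_n\to\infty$ and fix $\theta\in(0,1)$. Suppose that $R_n(0)\le C\epsilon^2$ and that $g=g_n\in H^r$ satisfies*
$$R_n(g)\le\epsilon^2v,\qquad \|g\|_n^2\le2\theta\epsilon^2\log v.$$
*Then for any estimate $\hat h$ of $f^{(r)}$,*
$$\rho:=\max_{f\in\{0,g\}}\frac{E_f\|\hat h-f^{(r)}\|^2}{R_n(f)}\ \ge\ (1-o(1))\frac{|g|_r^2}{\epsilon^2v}.$$

*Proof.* Under $\mathbb P_g$, the variable $\log(d\mathbb P_g/d\mathbb P_0)$ has mean at most $\theta\log v$ and variance at most $2\log v$. Fix $\theta'\in(\theta,1)$. The event $\Omega=\{d\mathbb P_g/d\mathbb P_0\le v^{\theta'}\}$ then has $\mathbb P_g(\Omega)\to1$. Minkowski's inequality on $\Omega$ gives
$$|g|_r\,\mathbb P_g(\Omega)^{1/2}\le\big(E_g\|\hat h-g^{(r)}\|^2\big)^{1/2}+\big(v^{\theta'}E_0\|\hat h\|^2\big)^{1/2}\le\rho^{1/2}\epsilon\,(v^{1/2}+Cv^{\theta'/2}).\qquad\square$$

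For upper bounds we cannot simply compare the candidate estimates with one another, because the bias of a differentiated polynomial fit is not monotone in the degree. Instead we examine their residuals through auxiliary smoothers. The criterion is in the spirit of Goldenshluger and Lepski [6]. We keep its penalty separate from its threshold, so that the threshold enters the risk bound with coefficient one.

Fix $b\in(1,2]$ and let $G=\{r,rb,rb^2,\dots\}\cap[r,bN)$. For each $x\in[r,N]$ there is a point of $G$ in $[x,bx)$. For $u\in G$, let $B_u$ be a linear map from $\mathbb R^n$ to polynomials, and let $t_u\ge0$ and $\pi_u>0$. Put $\zeta=\max_{u\in G}(|B_ue|_r-t_u)_+$. We assume:

- **(B1)** $B_up=p$ for $p\in\Pi_u$, and $|B_ug|_r\le C_0|g|_r$ for $g\in H^r$.
- **(B2)** $\pi_{u'}\ge b\pi_u$ for $u'>u$, and $t_u\le\Theta\pi_u$.
- **(B3)** $E|B_ue|_r^2\le C_0\pi_u^2$ and $E\zeta^2\le C_0\epsilon^2$.

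Let $A(p)=\max_{u\in G}(|B_u(y-p)|_r-t_u)_+$, and choose $(\hat\lambda,\hat u)$ to minimize
$$A(\hat f_\lambda)+\delta_u(\hat f_\lambda)+\pi_u.\tag{2.1}$$

**Lemma 2.** *Under (B1)–(B3), for every $f\in H^r$, every $\lambda$ and every $u\in G$,*
$$\big(E|\hat f_{\hat\lambda}-f|_r^2\big)^{1/2}\le t_u+C\pi_u+C(1+\Theta)\big\{MISE_n(\lambda)^{1/2}+\delta_u(f)+\epsilon\big\},$$
*where $C$ depends only on $C_0$ and $b$.*

*Proof.* Put $p=\hat f_{\hat\lambda}$ and $U=A(\hat f_\lambda)+\delta_u(\hat f_\lambda)$. By (B1) and the definition of the rule,
$$U\le(C_0+1)|\hat f_\lambda-f|_r+\delta_u(f)+\zeta,\qquad A(p)+\delta_{\hat u}(p)+\pi_{\hat u}\le U+\pi_u.\tag{2.2}$$
Let $v=\max(u,\hat u)$ and write
$$f-p=B_v(y-p)-B_ve+(I-B_v)(f-p).$$
Since $I-B_v$ annihilates $\Pi_v$,
$$|f-p|_r\le t_v+|B_ve|_r+A(p)+(1+C_0)\{\delta_u(f)+\delta_{\hat u}(p)\}.$$
If $\hat u>u$, then (2.2) and (B2) give $\pi_v\le U/(1-b^{-1})$, so that $t_v+|B_ve|_r\le2t_v+\zeta\le C\Theta U+\zeta$. Otherwise $v=u$. In either case,
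$$|f-p|_r\le t_u+|B_ue|_r+C\pi_u+C(1+\Theta)U+C\delta_u(f)+\zeta.$$
Take root mean squares and use (2.2) and (B3). $\square$

To check (B3) we use Gaussian concentration. If $|Bz|_r\le s\|z\|_n$ for all $z$, then $X=|Be|_r$ satisfies $\mathbb P(X>EX+\epsilon sx)\le e^{-x^2/2}$ for $x\ge0$. Hence
$$E(X-t)_+^2\le2\epsilon^2s^2\exp\{-(t-EX)^2/(2\epsilon^2s^2)\},\qquad t\ge EX.\tag{2.3}$$

## 3. The Legendre Series Estimates

Until Theorem 4 we assume that
$$x_i=-1+2i/n,\qquad N\to\infty,\qquad N\le n^{1/(4r)}.\tag{3.1}$$
The orthonormal Legendre polynomials $\phi_j$ satisfy, for $j\ge1$,
$$\phi_j'=\sum_{i<j,\ j-i\text{ odd}}\sqrt{(2i+1)(2j+1)}\,\phi_i,\qquad \int_{-1}^x\phi_j=\alpha_{j+1}\phi_{j+1}-\alpha_j\phi_{j-1},\tag{3.2}$$
where $\alpha_j=(4j^2-1)^{-1/2}$. Define
$$M_k=\max\{|p|_r^2:\ p\in\Pi_k,\ \|p\|=1\},\qquad V_k=\sum_{j\le k}|\phi_j|_r^2,$$
and let $q_k$ attain the maximum. Let $J$ be the operator $Jg(s)=\int_s^1g$ on $L_2[0,1]$, and put
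$$c_r=8(2r-1)(r!)^2\|J^r\|_{\rm op}^2.\tag{3.3}$$
Since $\|J\|_{\rm op}=2/\pi$, we have $c_1=32/\pi^2$.

The asymptotic behavior of the Markov constant $M_k$ is known; see Schmidt [14] for $r=1$ and Böttcher and Dörfler [1] for the use of Volterra operators. We include a proof which also gives $V_k$.

**Lemma 3.** *As $k\to\infty$, both $k^{-4r}M_k$ and $k^{-4r}V_k$ have finite positive limits, and $8rM_k/V_k\to c_r$.*

*Proof.* Let $I_j=k^{-2}[j(j-1),(j+1)(j+2))$, which has length $2(2j+1)/k^2$. The intervals of either parity partition $[0,\infty)$. Map $\phi_j$ to the normalized indicator of $I_j$, placed in one of two copies of $L_2[0,\infty)$ according to the parity of $j$.

By (3.2), this isometry carries $2k^{-2}d/dx$ on $\Pi_k$ to the integral operator whose kernel is 1 on the rectangles $I_i\times I_j$ with $i<j\le k$ and $j-i$ odd, and is 0 elsewhere. For either parity of $j$, the union of these rectangles converges in measure to $\{0<s<t<1\}$. The operators therefore converge in Hilbert–Schmidt norm to $\left(\begin{smallmatrix}0&J\\J&0\end{smallmatrix}\right)$, and their $r$th powers converge to its $r$th power. Thus
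$$(2/k^2)^{2r}M_k\to\|J^r\|_{\rm op}^2,\qquad (2/k^2)^{2r}V_k\to2\|J^r\|_{\rm HS}^2=\frac1{r(2r-1)((r-1)!)^2}.\qquad\square$$

In particular, $M_x\asymp V_x\asymp x^{4r}$ for real $x\ge r$, and $\|p'\|\le Ck^2\|p\|$ on $\Pi_k$.

Put $d=\lfloor n^{1/3}\rfloor$. The quadrature bound
$$\Big|\frac2n\sum g(x_i)-\int g\Big|\le\frac2n\int|g'|,\tag{3.4}$$
applied to $g=p^2$, shows that
$$\|p\|_n^2=(1+o(1))\|p\|^2\quad\text{uniformly on }\Pi_d.\tag{3.5}$$

Let $P_k$ denote least squares projection onto $\Pi_k$. The **least squares estimates** are $P_ky$, for integers $r\le k\le N$. By (3.5), the Gram matrix of $\phi_0,\dots,\phi_k$ in $\langle\cdot,\cdot\rangle_n$ has eigenvalues $1+o(1)$. Hence, uniformly in $k$,
$$MISE_n(k)=|f-P_kf|_r^2+(1+o(1))\epsilon^2V_k.\tag{3.6}$$
The variance has order $k^{4r}/n$, so (3.1) excludes only degrees whose variance does not tend to zero.

For a function $m$ and $v\ge1$, define
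$$m_vz=\sum_{k\le d}m(k/v)a_k\phi_k,\qquad\text{where }P_dz=\sum_{k\le d}a_k\phi_k.$$
Let $w$ be an even $C^\infty$ probability density on the line, supported in $[-\frac12,\frac12]$, and let $\tilde w(t)=\int w(x)e^{-2\pi itx}dx$. The **tapered estimates** are $\tilde w_\lambda y$, for $3r\le\lambda\le N$. They are Rice's estimates with Legendre coefficients in place of Fourier coefficients.

The function $\tilde w$ and its derivatives decrease rapidly, and $\tilde w\ge\frac12$ on $[0,\frac13]$. Also $1-\tilde w(t)=t^2\omega(t)$, with $\omega$ smooth and strictly positive. From (3.5) and Lemma 3,
$$E|\tilde w_\lambda e|_r^2=(1+o(1))\epsilon^2\sum_{k\le d}\tilde w(k/\lambda)^2|\phi_k|_r^2\asymp\epsilon^2\lambda^{4r}.\tag{3.7}$$
If $g$ is a multiple of $q_k$ with $k\le d$, then
$$|g-\tilde w_\lambda g|_r^2\le M_k\|g-\tilde w_\lambda g\|^2\le C(k/\lambda)^4|g|_r^2.\tag{3.8}$$

Sharp truncation of a Legendre series is not uniformly bounded in $|\cdot|_r$, but smooth truncation is. For exact coefficients this is related to the kernel bounds of Petrushev and Xu [12]. We give a direct proof that covers sampled data.

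**Lemma 4.** *If $m\in C^r[0,\infty)$ vanishes on $[2,\infty)$, then for $v\ge1$ and $f\in H^r$,*
$$|m_vf|_r\le C\|m\|_{C^r}\big(1+vn^{-1/(4r)}\big)^{8r}|f|_r.$$

*Proof.* Take $\|m\|_{C^r}=1$. Subtracting an element of $\Pi_{r-1}$ from $f$ changes neither side, so we may assume that $\sup|f|+\|f'\|\le C|f|_r$.

First consider exact coefficients. Let $m_v^0f=\sum m(k/v)\langle f,\phi_k\rangle\phi_k$, and let $\mathcal M$ be the finite rank operator $f^{(r)}\mapsto(m_v^0f)^{(r)}$ on $L_2$. The Legendre operator $\mathcal Lg=-((1-x^2)g')'$ has eigenfunctions $\phi_k$ and eigenvalues $\ell_k=k(k+1)$. Differentiating $r$ times gives
$$\mathcal L_r\phi_k^{(r)}=\ell_k\phi_k^{(r)},\qquad \mathcal L_r=\mathcal L+2rx\frac d{dx}+r(r+1).$$
Also $\mathcal M\phi_k^{(r)}=F(\ell_k)\phi_k^{(r)}$, where $F(t(t+1))=m(t/v)$ for $t\ge0$.

By (3.2), $\phi_i$ is a linear combination of those $\phi_k^{(r)}$ with $k\ge r$ and $k\in\{i+r,i+r-2,\dots,i-r\}$. Call these indices $k_0=i+r,k_1,\dots$. There are at most $r+1$ of them, and all have order $i+1$. Newton's interpolation formula yields
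$$\mathcal M\phi_i=m(k_0/v)\phi_i+\sum_{l\ge1}F[\ell_{k_0},\dots,\ell_{k_l}]\prod_{j<l}(\mathcal L_r-\ell_{k_j})\,\phi_i.\tag{3.9}$$

For $t\ge1$ and $1\le l\le r$, the chain rule and the support of $m$ give
$$|F^{(l)}(t(t+1))|\le Ct^{-2l}\sum_{j=1}^l(t/v)^j|m^{(j)}(t/v)|\le Cv^{-1}t^{1-2l}.$$
The $l$th divided difference is thus at most $Cv^{-1}(i+1)^{1-2l}$ in absolute value. Next, $\|\phi_i'\|\le C(i+1)^{3/2}$ by (3.2), and $|\ell_i-\ell_{k_0}|\le C(i+1)$. Hence $\|(\mathcal L_r-\ell_{k_0})\phi_i\|\le C(i+1)^{3/2}$. Each further factor maps $\Pi_i$ into itself with norm at most $C(i+1)^2$.

The sum in (3.9) therefore has norm at most $Cv^{-1}(i+1)^{1/2}$, and it vanishes for $i>2v+r$. So $\mathcal M$ is a diagonal contraction plus an operator whose squared Hilbert–Schmidt norm is at most
$$Cv^{-2}\sum_{i\le2v+r}(i+1)\le C.$$
This proves that $|m_v^0f|_r\le C|f|_r$.

We now account for sampling. Let $S_k$ be the $L_2$ projection onto $\Pi_k$, and put $z=\int_{-1}^x(f'-S_{d-1}f')$. Then $f-z\in\Pi_d$ and $\|z'\|\le C|f|_r$. By (3.2), $\|z\|\le C\|z'\|/d$. The polynomial $p=P_df-S_df=P_dz-S_dz$ satisfies
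$$\|p\|_n^2=\langle z-S_dz,p\rangle_n,\qquad\langle z-S_dz,p\rangle=0.$$
By (3.4) and Markov's inequality,
$$\|p\|_n^2\le Cn^{-1}(\|z'\|+d^2\|z\|)\|p\|,$$
so $\|p\|\le Cd|f|_r/n$ by (3.5). If $2v\le d$, it follows that
$$|m_vf-m_v^0f|_r=|m_v^0p|_r\le Cv^{2r}(d/n)|f|_r\le C\big(vn^{-1/(4r)}\big)^{2r}|f|_r.$$
If $2v>d$, then $vn^{-1/(4r)}\ge cd^{1/4}$, and the crude bound $|m_vf|_r\le Cd^{2r}\|f\|_n\le Cd^{2r}|f|_r$ suffices. $\square$

**Lemma 5.** *For $3r\le\lambda\le N$, $u\ge1$ and $f\in H^r$,*
$$\delta_u(f)\le C(1+\lambda^2/u^2)\,|f-\tilde w_\lambda f|_r.$$

*Proof.* Let $h=f-\tilde w_\lambda f$. Take a smooth $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and put $\psi(t)=\chi(t)-\chi(2t)$. Decompose the coefficients of $\tilde w_\lambda f$ by means of
$$1=\chi(2k/u)+\sum_{v=u,2u,4u,\dots}\psi(k/v).$$
The first piece lies in $\Pi_u$. The coefficients of $P_dh$ are those of $P_df$ multiplied by $1-\tilde w(k/\lambda)$. So the piece indexed by $v$ equals $m_vh$, where
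$$m(t)=\psi(t)\frac{\tilde w(\tau t)}{1-\tilde w(\tau t)},\qquad\tau=v/\lambda.$$

The function $\psi$ is supported in $[\frac12,2]$. Using $1-\tilde w(t)=t^2\omega(t)$ when $\tau\le1$, and rapid decrease when $\tau>1$, we obtain $\|m\|_{C^r}\le C\tau^{-2}(1+\tau)^{-8r}$. Since $\lambda\le n^{1/(4r)}$, Lemma 4 gives $|m_vh|_r\le C(\lambda/v)^2|h|_r$. Sum over $v$ and use $f=h+\tilde w_\lambda f$. $\square$

## 4. Theoretical Results

Theorems 1 and 2 determine the price for the two families. Theorem 3 shows that the failure occurs at fixed functions, and Theorem 4 treats an unequally spaced design. All the lower bounds hold for arbitrary estimates of $f^{(r)}$, so combining members of the family cannot improve on them.

**Theorem 1.** *Under (3.1), the price for the least squares estimates satisfies*
$$\mathcal P_n=(c_r+o(1))\log N.$$

*Proof.* For the lower bound, let $\epsilon^2v$ be the variance term of (3.6) at $k=N$. Then $v\sim V_N$ and $\log v\sim4rL$. Let $g$ be a multiple of $q_N$ with $\|g\|_n^2=2\theta\epsilon^2\log v$. We have $R_n(g)\le\epsilon^2v$, and the choice $k=r$ shows that $R_n(0)\le C\epsilon^2$. Lemmas 1 and 3 give
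$$\mathcal P_n\ge(1-o(1))\,8r\theta LM_N/V_N=(\theta c_r-o(1))L.$$
Let $\theta\uparrow1$.

For the upper bound, fix $b\in(1,2]$. Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[b,\infty)$. Set
$$B_u=\chi_u,\qquad s_u^2=bM_{bu},\qquad t_u=\epsilon s_u(8rb\log u)^{1/2}.\tag{4.1}$$
Since $bu<4N\le d$, Lemma 4 gives (B1). By (3.5),
$$|B_uz|_r\le s_u\|z\|_n,\qquad E|B_ue|_r^2\le b\epsilon^2V_{bu}\le C\epsilon^2s_u^2\le C\epsilon^2u^{4r}.$$
For $u$ larger than a constant, (2.3) shows that
$$E(|B_ue|_r-t_u)_+^2\le C\epsilon^2u^{4r}\exp\big\{-\tfrac12\big((8rb\log u)^{1/2}-C\big)^2\big\}\le C\epsilon^2u^{-2r(b-1)}.$$
For the remaining $u$, the last bound follows from $E|B_ue|_r^2\le C\epsilon^2$. Summing over the geometric grid gives $E\zeta^2\le C\epsilon^2$. Thus (B3) holds whenever $\pi_u\ge\epsilon u^{2r}$.

Take $\pi_u=L^{1/4}\epsilon u^{2r}$, so that (B2) holds with $\Theta=CL^{1/4}$. Given $f$, let $k$ minimize (3.6) and choose $u\in G\cap[k,bk)$. Each of $\delta_u(f)$, $\epsilon$ and $\epsilon u^{2r}$ is at most $CR_n(f)^{1/2}$. Lemma 2 therefore bounds the root mean square error of the rule by
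$$t_u+CL^{1/4}R_n(f)^{1/2}.$$
Finally,
$$\frac{t_u^2}{R_n(f)}\le(1+o(1))\max_{r\le k\le N}\frac{8rb^2M_{b^2k}\log(bk)}{V_k}\le(b^{8r+2}c_r+o(1))L.$$
The last step uses Lemma 3 for large $k$; bounded $k$ contribute only $O(1)$. These bounds are uniform in $f$. Let $b\downarrow1$. $\square$

For the first derivative and the full range $N=\lfloor n^{1/4}\rfloor$, the price is thus asymptotic to $(8/\pi^2)\log n$.

**Theorem 2.** *Under (3.1), with $w$ as in Section 3, the price for the tapered estimates satisfies*
$$c(\log N)^{1/(r+1)}\le\mathcal P_n\le C(\log N)^{1/(r+1)}.$$

*Proof.* Put $\Lambda=L^{1/(4r+4)}$. We must show that $\mathcal P_n\asymp\Lambda^4$.

Let $k=\lfloor N/\Lambda\rfloor$ and $g=\epsilon L^{1/2}q_k$. Then
$$|g|_r^2=\epsilon^2LM_k\asymp\epsilon^2\Lambda^4N^{4r}.$$
Taking $\lambda=N$ in (3.7) and (3.8) gives $R_n(g)\le C\epsilon^2N^{4r}$. Taking $\lambda=3r$ gives $R_n(0)\le C\epsilon^2$. Lemma 1, with $v=CN^{4r}$ and $\theta=\frac12$, yields $\mathcal P_n\ge c\Lambda^4$.

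For the upper bound, use (4.1) with $b=2$, and take $\pi_u=\epsilon u^{2r}(1+\log u)^{1/2}$. Then (B1)–(B3) hold with $\Theta=C$. Let $\lambda$ minimize $MISE_n$, and let $u$ be the first point of $G$ not less than $\max(r,\lambda/\Lambda)$. Lemma 5 gives $\delta_u(f)\le C\Lambda^2R_n(f)^{1/2}$. By (3.7),
$$t_u+\pi_u\le C\epsilon\{1+L^{1/2}(\lambda/\Lambda)^{2r}\}\le C\Lambda^2\epsilon\lambda^{2r}\le C\Lambda^2R_n(f)^{1/2}.$$
Lemma 2 completes the proof. $\square$

The unfavorable functions in these proofs change with $n$. The next result concerns a fixed function and convergence in probability. Let $\mathcal E$ be the complete metrizable space of entire functions that are real on the real axis, with locally uniform convergence.

**Theorem 3.** *Assume (3.1), and let $\hat h_n$ be any sequence of estimates of $f^{(r)}$. Consider either*

*(a) the least squares estimates, with $\mathcal X=\mathcal E$; or*

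*(b) the tapered estimates, with $N=\lfloor n^{1/(4r)}\rfloor$ and $\mathcal X=H^r$.*

*For every $f\in\mathcal X$ outside a set of first category, there is a subsequence along which*
$$\|\hat h_n-f^{(r)}\|^2/R_n(f)\to\infty\quad\text{in probability}.$$

*Proof.* For positive integers $K$ and large $n_0$, let $\mathcal F$ be the set of $f\in\mathcal X$ such that
$$\mathbb P_f\{\|\hat h_n-f^{(r)}\|^2\le KR_n(f)\}\ge1/K\quad\text{for all }n\ge n_0.$$
The conclusion holds outside the union of these countably many sets. For fixed $n$, both $R_n(f)$ and $f^{(r)}\in L_2$ are continuous in $f$, and $\mathbb P_f$ is continuous in total variation. Fatou's lemma shows that $\mathcal F$ is closed. It remains to show that its interior is empty.

If it is not, then by density the interior contains a polynomial $p$. We claim that there is an $a>0$ with the following property. For every fixed $\nu$ there are $g_1,\dots,g_\nu$, tending to zero in $\mathcal X$ as $n\to\infty$, such that for large $n$
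$$\|g_j\|_n^2\le2a^2\epsilon^2,\qquad|g_{j+1}|_r>3|g_j|_r,\qquad4KR_n(p+g_j)\le|g_j|_r^2.\tag{4.2}$$
Take $g_j=a\epsilon q_{k_j}$ with $k_j=2^jk_0$. For the choices of $k_0$ below, the first two conditions follow from (3.5) and Lemma 3.

In case (a), take $k_0\ge\deg p$ large and fixed. Then $g_j\to0$ in $\mathcal E$, and
$$R_n(p+g_j)\le2\epsilon^2V_{k_j}\le Ca^{-2}|g_j|_r^2.$$
A large $a$ gives the third condition.

In case (b), take $k_0=\lfloor n^{1/(4r+2)}\rfloor$. Then $|g_j|_r^2\asymp n^{-1/(2r+1)}$ and $g_j\to0$ in $H^r$. Use $\lambda=\Lambda k_j$, where $\Lambda$ is now a constant. The squared bias due to $p$ is $O(\lambda^{-4})=o(|g_j|_r^2)$. By (3.7) and (3.8),
$$R_n(p+g_j)\le\{o(1)+C\Lambda^{-4}+C\Lambda^{4r}a^{-2}\}|g_j|_r^2.$$
Choose $\Lambda$ large and then $a$ large. This proves the claim.

For large $n$, every $p+g_j$ belongs to $\mathcal F$. Hence the event
$$\Omega_j=\{\|\hat h_n-p^{(r)}-g_j^{(r)}\|\le|g_j|_r/2\}$$
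has probability at least $1/K$ under $p+g_j$. These events are disjoint by (4.2). The Cauchy–Schwarz inequality gives
$$K^{-2}\le\mathbb P_p(\Omega_j)\exp(\|g_j\|_n^2/\epsilon^2)\le\mathbb P_p(\Omega_j)e^{2a^2}.$$
Thus $\nu\le K^2e^{2a^2}$. Since $\nu$ is arbitrary, this is a contradiction. $\square$

The polynomials form a set of first category. By Baire's theorem, every rule for choosing the degree therefore fails at some entire function which is not a polynomial.

A standard way to restore periodicity is to put $x=\cos\vartheta$ and space the observations equally in $\vartheta$. This helps, but only in part.

**Theorem 4.** *Let $x_i=\cos((2i-1)\pi/(2n))$, $N\to\infty$ and $N\le n^{1/3}$. Consider the least squares polynomials of degrees $r,\dots,N$. If $r=1$, then*
$$7.15<3+6\log2\le\liminf\mathcal P_n\le\limsup\mathcal P_n<\infty.$$
*If $r\ge2$, then $\mathcal P_n\ge c\log N$.*

*Proof.* The Chebyshev polynomials $T_0/\sqrt2,T_1,\dots,T_{n-1}$ are orthonormal for $\langle\cdot,\cdot\rangle_n$. The variance at degree $k$ is therefore $\epsilon^2W_k$, where $W_k=\sum_{j\le k}|T_j|_r^2$.

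Let $r\ge2$. The Markov and Bernstein inequalities give
$$|T_j^{(r)}(x)|\le C\min\{j^{2r},\ j^r(1-x^2)^{-r/2}\},$$
so $W_N\le CN^{4r-1}$. The polynomial $q=\sum_{j=1}^NT_j$ has $\|q\|_n^2=N$. Since $T_j^{(r)}(1)=\prod_{i=0}^{r-1}(j^2-i^2)/(2i+1)$, it also has $q^{(r)}(1)\ge cN^{2r+1}$. Consequently
$$|q|_r^2\ge q^{(r)}(1)^2\Big/\sum_{k\le N}\phi_k(1)^2\ge cN^{4r}.$$
Lemma 1, with $g=\epsilon(L/N)^{1/2}q$ and $v=CN^{4r-1}$, gives $\mathcal P_n\ge cL$.

Now let $r=1$. For the polynomials $U_j$ of the second kind, $T_j'=jU_{j-1}$. Moreover $U_{i-1}U_{j-1}=\sum_lU_{l-1}$, where $l$ runs from $|i-j|+1$ to $i+j-1$ in steps of 2. Integrating gives
$$Q_{ij}:=\int T_i'T_j'=2ij\sum_{\substack{|i-j|<l<i+j\\ l\text{ odd}}}\frac1l\quad\text{if }i-j\text{ is even},\tag{4.3}$$
and $Q_{ij}=0$ otherwise. In particular, $W_k\sim\frac13k^3\log k$.

Take $q=\sum_{j=1}^NjT_j$, so that $\|q\|_n^2\sim N^3/3$. The entries of $Q$ are nonnegative, and Riemann sums away from the diagonal give
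$$\liminf N^{-6}|q|_1^2\ge\frac12\int_0^1\!\!\int_0^1s^2t^2\log\frac{s+t}{|s-t|}\,ds\,dt=\frac16\int_0^1s^2\log\frac{1+s}{1-s}\,ds=\frac{1+2\log2}{18}.$$
Apply Lemma 1 with $v=W_N$ and a multiple $g$ of $q$ having $\|g\|_n^2=2\theta\epsilon^2\log v\sim6\theta\epsilon^2L$. This gives $\liminf\mathcal P_n\ge3\theta(1+2\log2)$. Let $\theta\uparrow1$.

For the upper bound take $b=2$, with $\chi$ as in (4.1). Let $B_u$ multiply the $k$th discrete Chebyshev coefficient by $\chi(k/u)$. By (4.3), the row sums of $(Q_{ij})_{i,j\le k}$ are at most
$$Ck^2\sum_{j\le k}\Big(1+\log\frac{2k}{1+|i-j|}\Big)\le Ck^3.$$
Hence
$$|B_uz|_1\le Cu^{3/2}\|z\|_n,\qquad E|B_ue|_1^2\le C\epsilon^2u^3(1+\log u).\tag{4.4}$$

To verify (B1), assume without loss that $f(0)=0$, and put $\gamma(\vartheta)=f(\cos\vartheta)$. Then $|f|_1^2=\int_0^\pi\gamma'^2/\sin\vartheta$. The supremum and total variation of $\gamma$ are at most $C|f|_1$, so its discrete and exact $k$th cosine coefficients differ by at most $C(k+1)|f|_1/n$. By (4.4), using the exact coefficients changes $|B_uf|_1$ by at most $Cu^3|f|_1/n\le C|f|_1$.

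With exact coefficients, $B_u$ convolves $\gamma$ with an even periodic kernel $\kappa$. Poisson summation shows that
$$\int_{-\pi}^\pi(|\kappa(s)|+|\kappa'(s)|/u)(1+u|s|)\,ds\le C.$$
Let $H=\kappa*\gamma'$ and $\eta(\vartheta)=|\sin\vartheta|+1/u$. Since $\eta(\vartheta-s)\le(1+u|s|)\eta(\vartheta)$, Minkowski's inequality gives
$$\int_{-\pi}^{\pi}\frac{H^2+u^{-2}H'^2}{\eta}\le C\int_{-\pi}^{\pi}\frac{\gamma'^2}{\eta}\le C|f|_1^2.$$
On $[1/u,\pi-1/u]$ we have $\sin\vartheta\ge c\eta$. Since $H$ is odd, $H(\vartheta)^2\le\vartheta\int_0^{1/u}H'^2$ on $[0,1/u]$, and therefore
$$\int_0^{1/u}\frac{H^2}{\sin\vartheta}\le Cu^{-2}\int_0^{1/u}\frac{H'^2}{\eta}.$$
The same argument applies at $\pi$. Thus $\int_0^\pi H^2/\sin\vartheta\le C|f|_1^2$, which proves (B1).

Take $t_u=\pi_u=C_1\epsilon u^{3/2}(1+\log u)^{1/2}$. Then (B2) holds with $\Theta=1$. For a large constant $C_1$, (2.3) and (4.4) give (B3). If $k$ is the best degree and $u\in G\cap[k,2k)$, then $\pi_u^2\le C\epsilon^2W_k\le CR_n(f)$ and $\delta_u(f)^2\le R_n(f)$. Lemma 2 yields $\mathcal P_n\le C$. $\square$

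## 5. Concluding Remarks

The results reflect how the variance is shared among directions. In a differentiated Fourier series of length $k$, no direction carries more than a fraction $O(1/k)$ of the variance. For the first derivative of a polynomial fit on an equally spaced design, one direction carries a fraction tending to $4/\pi^2$. A signal of about $(8\log k)^{1/2}$ standard deviations in that direction cannot be pursued without a large loss when it is absent. At Chebyshev points the largest fraction has order $1/\log k$, which just cancels the logarithm.

Smoothness assumptions do not change the orders of the lower bounds in Theorems 1 and 2. Given an integer $s\ge r$, repeat their constructions with $N'=\min(N,\lfloor n^{1/(4s+1)}\rfloor)$ in place of $N$. Then $\log N'\asymp\log N$, while
$$\|g\|_{H^s}^2\le CN'^{4s}(\log N')/n\to0.$$
The same orders therefore hold when the supremum in (1.1) is restricted to the unit ball of $H^s$, including Rice's case $s=r+2$.

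Theorem 3(a) shows that no risk estimate, however constructed, can give asymptotically optimal selection for all the linear families admitted in Section 2 of [13]. It does not exclude a consistent choice of taper at a fixed $f\in H^{r+2}$ when the search is confined, as in [13], to an interval of the correct order.

We have assumed normal errors of known variance throughout. We have not found the constants in Theorem 2, the limit in Theorem 4 for $r=1$, or a matching upper bound in Theorem 4 for $r\ge2$.
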